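\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{On Azuma-type inequalities in $p$-uniformly smooth spaces, $1<p<2$:\\
the optimal leading term and the role of predictable bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $1<p<2$. We study Banach space-valued martingales whose differences have predictable bounds $w_j$ with $\sum_j w_j^p\le 1$. First, we prove that in a $p$-uniformly smooth space with constant $c$ the maximal function satisfies $(f^*)^p\le\gamma_pt^{p-1}+c/(2-p)$ with probability at least $1-e^{-t}$, where $\gamma_p$ is explicit and independent of the space. Luo's Azuma-type inequality gives a bound of order $c(1+t)$. Second, we show that the term $\gamma_pt^{p-1}$ is optimal in every nonzero space, and that the additive constant cannot in general be replaced by $o(1)$. Finally, we construct a space which satisfies the Azuma inequality of exponent $p$ for all deterministic bounds but has no equivalent $p$-uniformly smooth norm. So the use of predictable bounds in Luo's characterization of such renormings is essential for $p<2$.
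\end{abstract}

\section{Introduction}

Exponential estimates for martingales with bounded differences go back to Hoeffding \cite{Ho} and Azuma \cite{Az}.

\begin{thm}[Hoeffding--Azuma]\label{HA}
If a real martingale satisfies $|f_j-f_{j-1}|\le a_j$ for constants $a_j$, then $\Pb\{|f_n-f_0|\ge r\}\le2\exp\{-r^2/(2\sum_{j\le n}a_j^2)\}$ for $r>0$.
\end{thm}

In a Banach space $X$, such estimates depend on the modulus of smoothness
\[
\rho_X(\tau)=\sup\Big\{\tfrac12\big(\|x+\tau y\|+\|x-\tau y\|\big)-1:\ \|x\|=\|y\|=1\Big\}.
\]
For $1<p\le2$, the space is \emph{$p$-uniformly smooth} if $\sup_{\tau>0}\rho_X(\tau)/\tau^p<\infty$. Equivalently (see \cite{Xu} or \cite[Theorem 2.4]{Luo}), $\frac1p\|\cdot\|^p$ has a derivative $J_p$ and, for some $c\ge1$,
\begin{equation}\label{smooth}
\|x+y\|^p\le\|x\|^p+p\langle J_p(x),y\rangle+c\|y\|^p\qquad(x,y\in X).
\end{equation}
We then say that $X$ is $p$-uniformly smooth \emph{with constant $c$}.

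Pinelis \cite{Pin} and Naor \cite{Na} extended Theorem \ref{HA} to $2$-uniformly smooth spaces. Luo \cite{Luo} treated all $p\in(1,2]$, allowed random bounds, and proved a converse. Write $d_j=f_j-f_{j-1}$ and $f^*=\sup_j\|f_j-f_0\|$. For $b>0$, call a martingale $f$ \emph{$b$-admissible} if there is a predictable sequence $(w_j)$ such that, almost surely,
\[
\|d_j\|\le w_j\quad\text{for all }j,\qquad \sum_jw_j^p\le b .
\]

\begin{thm}[{\cite[Theorems 3.3 and 3.7]{Luo}}]\label{Luo}
Let $1<p\le2$. A Banach space $X$ is isomorphic to a $p$-uniformly smooth space if and only if there is $K$ such that, for all $b,r>0$, every $b$-admissible $X$-valued martingale satisfies
\begin{equation}\label{luo}
\Pb\{f^*\ge r\}\le2\exp\{-r^p/(2Kb)\}.
\end{equation}
Under \eqref{smooth} one may take $K=c+p+p^2/4$.
\end{thm}

For $p<2$ the power $r^p$ is too small on the real line, where the conjugate power $r^{p/(p-1)}$ is classical \cite[Section 1.3]{LT}. Better bounds are also known in other settings. Ju\v skevi\v cius and \v Sileikis \cite{JS} obtained the scalar large deviation rate in Euclidean spaces. For $p=2$, Juditsky and Nemirovski \cite{JN} and Rakhlin and Sridharan \cite{RS} moved the smoothness constant out of the exponent, at the price of shifting $r$ by a constant multiple of $\sqrt b$. It is noted in \cite[Section 2]{RS} that their method extends to $p$-smooth spaces. Together with the scalar estimate, it yields the conjugate power after a constant shift of the threshold; see Lemma \ref{transfer}. We consider two questions.
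\begin{itemize}
\item How close is the best Azuma-type inequality in a $p$-uniformly smooth space to the best one on the real line?
\item Is $p$-uniform smoothness still necessary, up to isomorphism, if \eqref{luo} is required only for deterministic bounds, as in Theorem \ref{HA} and in \cite{Na}?
\end{itemize}

Put
\[
\kappa_p=\sup_{s>0}\frac{\log\cosh s}{s^p},\qquad \gamma_p=\frac{p^p\kappa_p}{(p-1)^{p-1}} .
\]
Our main inequality is the following. Theorem \ref{rate} is a more precise form which includes $p=2$.

\begin{thm}\label{main}
Let $1<p<2$ and let $X$ be $p$-uniformly smooth with constant $c$. Every $b$-admissible $X$-valued martingale satisfies, for all $t>0$,
\[
\Pb\Big\{(f^*)^p\ge b\Big(\gamma_pt^{p-1}+\frac c{2-p}\Big)\Big\}\le e^{-t}.
\]
\end{thm}

At the same confidence level, \eqref{luo} gives the threshold $2Kb(t+\log2)$. Here the power of $t$ is lower, and the geometry of $X$ enters only additively. After taking $p$-th roots, the shift caused by the geometry is $O(t^{-(p-1)^2/p})$. Thus it tends to zero, whereas the shift obtained from \cite{RS} is constant. The proof uses no dimension reduction. It constructs an exponential supermartingale from a concave function of $\|f_n\|^p$.

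To describe the sharpness of this result, define the optimal threshold
\[
Q_X(t)=\inf\big\{r\ge0:\ \Pb\{f^*>r\}\le e^{-t}\text{ for all $1$-admissible $X$-valued }f\big\}\in[0,\infty].
\]

\begin{thm}\label{sharp}
Let $1<p<2$ and $X\ne\{0\}$. All asymptotics below are as $t\to\infty$.
\begin{enumerate}[i)]
\item $Q_X(t)^p\ge\gamma_pt^{p-1}-o(1)$. Hence $Q_X(t)^p=\gamma_pt^{p-1}+O(1)$ if $X$ is $p$-uniformly smooth.
\item The following are equivalent: $X$ is isomorphic to a $p$-uniformly smooth space; $Q_X(t)=(\gamma_pt^{p-1})^{1/p}+O(1)$; $Q_X(t)<\infty$ for some $t>0$.
\item There is a $p$-uniformly smooth space $X_1$ with $\liminf\big(Q_{X_1}(t)^p-\gamma_pt^{p-1}\big)>0$. There is a space $X_2$ isomorphic to $\ell_p$ with $\liminf\big(Q_{X_2}(t)-(\gamma_pt^{p-1})^{1/p}\big)>0$.
\end{enumerate}
\end{thm}

So Theorem \ref{main} needs an additive constant, although we do not claim that $c/(2-p)$ is the least one. The space $X_2$ shows that the vanishing shift cannot be deduced from an isomorphic property such as martingale type $p$.

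The answer to the second question is negative for every $p<2$.

\begin{thm}\label{counter}
Let $1<p<2$. There is a separable reflexive Banach space $X$, not isomorphic to any $p$-uniformly smooth space, in which every martingale with $\sum_j\|d_j\|_\infty^p\le b$ satisfies
\[
\Pb\big\{f^*\ge b^{1/p}\big(4+(\gamma_pt^{p-1})^{1/p}\big)\big\}\le e^{-t}\qquad(t>0).
\]
In particular, \eqref{luo} holds in $X$ for all deterministic bounds, with $K$ depending only on $p$.
\end{thm}

For $p=2$ there is no such space (Proposition \ref{two}). The closest earlier results concern differences of equal size. Equal-norm Rademacher type $p$ implies type $p$ for $p=2$ (see \cite{Ja}, and \cite{We2} for martingales), but not for $p<2$, by an example of Tzafriri \cite{Tz}. Theorem \ref{counter} allows all deterministic sequences of bounds, so our space does have Rademacher type $p$. The obstruction to smoothness appears only when the sizes of the differences depend on the past.

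The paper is arranged in three further sections. Section 2 collects the tools. Section 3 proves Theorems \ref{main} and \ref{sharp}. Section 4 proves Theorem \ref{counter} and shows that the same space answers a question of Wenzel \cite{We1} on weak Haar type.

All spaces are real and separable, and $q=p/(p-1)$. For a random vector, $\|\cdot\|_r$ is the norm in $L^r(X)$. In the proofs we assume $f_0=0$.

\section{Preliminaries}

In this section $1<p\le2$. The methods used here are known, and we include proofs of the versions that we need.

\subsection{Tools from martingale theory}

Let $(\eps_j)$ be independent uniform signs. A \emph{dyadic sum} is a finite sum $g=\sum_{j=1}^n\eps_jx_j$ in which each \emph{coefficient} $x_j\in X$ is a function of $\eps_1,\dots,\eps_{j-1}$. Its partial sums $g_j$ form a martingale. Set
\[
M_p(X)=\sup\Big\{\E\|g\|:\ g\text{ a dyadic sum with }\sum_j\|x_j\|^p\le1\text{ everywhere}\Big\}.
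\]
We use Ville's inequality: a nonnegative supermartingale $G$ satisfies $\Pb\{\sup_nG_n\ge a\}\le\E G_0/a$ for $a>0$.

Since $\tanh s\le\min(s,1)\le s^{p-1}$, we have $\kappa_p\le1/p$. Also $\kappa_2=1/2$ and $\gamma_2=2$. Differentiation gives
\begin{equation}\label{legendre}
\sup_{\lambda>0}(\lambda s-\kappa_p\lambda^p)=(s^p/\gamma_p)^{q-1}\qquad(s>0).
\end{equation}

\begin{lem}\label{scalar}
If $\xi$ is a real random variable with $|\xi|\le w$ for a constant $w$, and $\E\xi\ge0$, then $\E e^\xi\le\exp(\E\xi+\kappa_pw^p)$.
\end{lem}
\begin{proof}
We may assume $w>0$. Convexity gives $\E e^\xi\le\cosh w+\E\xi\cdot(\sinh w)/w\le(1+\E\xi)\cosh w$.
\end{proof}

The next lemma is a version of the passage from expectations to tails due to Rakhlin and Sridharan \cite{RS}. We prove it by Burkholder's method of extremal functions \cite{Bu2}.

\begin{lem}\label{transfer}
Let $f$ be a martingale in an arbitrary Banach space $X$, and let $b>0$. Assume one of the following.
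\begin{enumerate}[(a)]
\item $\|d_j\|\le a_j$ for constants with $\sum a_j^p\le b$, and $M$ is the supremum of $\E\|g\|$ over dyadic sums with $\|x_j\|\le a_j$.
\item $f$ is $b$-admissible and $M=b^{1/p}M_p(X)$.
\end{enumerate}
If $M<\infty$, then $\Pb\{f^*\ge2M+(b\gamma_pt^{p-1})^{1/p}\}\le e^{-t}$ for all $t>0$.
\end{lem}
\begin{proof}
By scaling, let $b=1$. Let $u$ be convex and $1$-Lipschitz on $X$, and suppose that $\frac12(u(x+2y)+u(x-2y))\le v$ whenever $\|y\|\le w$. Let $d$ have mean zero with $\|d\|\le w$, and let $d'$ be an independent copy. By Jensen's inequality and the symmetry of $d-d'$,
\[
u(x)\le\E u(x+d)\le\E u(x+d-d')\le v .
\]
For $\lambda>0$, Lemma \ref{scalar} with $\xi=\lambda(u(x+d)-u(x))$ therefore gives
\begin{equation}\label{onestep}
\E e^{\lambda u(x+d)}\le\exp(\lambda v+\kappa_p\lambda^pw^p).
\end{equation}

In case (a), let $V_j(x)=\sup\E\|x+2g\|$, over dyadic sums with $\|x_i\|\le a_{j+i}$. In case (b), for $0\le s\le1$, let $V(x,s)$ be the same supremum over dyadic sums with $\sum\|x_i\|^p\le s$. These functions are finite, convex and $1$-Lipschitz in $x$, and they dominate $\|x\|$. The function $V$ is monotone in $s$, hence jointly Borel. Take a first step $\eps_1y$ and continue, for each value of $\eps_1$, with a nearly optimal sum. This shows that
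\begin{align*}
\tfrac12\big(V_j(x+2y)+V_j(x-2y)\big)&\le V_{j-1}(x)&&(\|y\|\le a_j),\\
\tfrac12\big(V(x+2y,s-w^p)+V(x-2y,s-w^p)\big)&\le V(x,s)&&(\|y\|\le w\le s^{1/p}).
\end{align*}
Put $U_j=V_j(f_j)$ and $w_j=a_j$ in case (a), and $U_j=V(f_j,1-\sum_{i\le j}w_i^p)$ in case (b). Then $U_0=2M$ and $U_j\ge\|f_j\|$. Applying \eqref{onestep} to the conditional law of $d_j$ shows that $\exp(\lambda U_j-\kappa_p\lambda^p\sum_{i\le j}w_i^p)$ is a supermartingale. Thus $\Pb\{f^*\ge2M+s\}\le\exp(\kappa_p\lambda^p-\lambda s)$, and \eqref{legendre} finishes the proof.
\end{proof}

\subsection{A fact from Banach space theory}

The following is a form of Pisier's renorming theorem \cite{Pis}.

\begin{lem}\label{renorm}
$X$ is isomorphic to a $p$-uniformly smooth space if and only if $M_p(X)<\infty$.
\end{lem}
\begin{proof}
In a norm satisfying \eqref{smooth}, taking expectations gives $\E\|g\|^p\le c\sum\E\|x_j\|^p$. Finiteness of $M_p$ is preserved by isomorphisms. Conversely, suppose $M=M_p(X)<\infty$. There is $K$ with $(2M+(\gamma_pt^{p-1})^{1/p})^p\le2Kt$ for all $t\ge\log2$. So Lemma \ref{transfer}(b) implies \eqref{luo}, and Theorem \ref{Luo} applies.
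\end{proof}

\section{Azuma-type inequalities with the optimal leading term}

The last two terms of \eqref{smooth} matter in different regions. The term $c\|y\|^p$ dominates near the origin, and the linear term dominates far from it. We choose a function of $\|f_n\|^p$ for which their combined contribution to the exponential moment is the same at every point.

\begin{thm}\label{rate}
Let $1<p\le2$ and let $X$ be $p$-uniformly smooth with constant $c$. For every $b$-admissible martingale in $X$ and every $u\ge c$,
\[
\Pb\{(f^*)^p\ge ub\}\le e^{-I(u)},\qquad I(u)=\int_c^u\Big(\frac{s-c}{p^p\kappa_p}\Big)^{q-1}\frac{ds}s .
\]
\end{thm}
\begin{proof}
Let $b=1$ and $A=p^p\kappa_p$. For $z\ge0$ let $\psi(z)$ be the unique positive solution of
\begin{equation}\label{psi}
Az^{p-1}\psi(z)^p+c\,\psi(z)=1 .
\end{equation}
The function $\psi$ is continuous and decreasing, so $\Psi(z)=\int_0^z\psi$ is increasing and concave.

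Fix $\lambda>0$, and put $Z_j=\lambda\|f_j\|^p$ and $\psi_j=\psi(Z_{j-1})$. By concavity and \eqref{smooth},
\[
\Psi(Z_j)-\Psi(Z_{j-1})\le\psi_j(Z_j-Z_{j-1})\le\xi_j+\lambda c\psi_jw_j^p,
\]
where $\xi_j=\lambda p\psi_j\langle J_p(f_{j-1}),d_j\rangle$. This variable has conditional mean zero. Since $\|J_p(x)\|=\|x\|^{p-1}$, its absolute value is at most the predictable quantity $\lambda p\psi_j\|f_{j-1}\|^{p-1}w_j$. Write $\E_{j-1}$ for conditional expectation at time $j-1$. Lemma \ref{scalar} and \eqref{psi} give
\[
\log\E_{j-1}e^{\Psi(Z_j)-\Psi(Z_{j-1})}\le\lambda w_j^p\big(AZ_{j-1}^{p-1}\psi_j^p+c\psi_j\big)=\lambda w_j^p .
\]
Hence $\exp(\Psi(Z_n)-\lambda\sum_{j\le n}w_j^p)$ is a supermartingale starting at $1$, and
\[
\Pb\{(f^*)^p\ge u\}\le\exp\{\lambda-\Psi(\lambda u)\}.
\]
For $u>c$ choose $\lambda(u)=((u-c)/A)^{q-1}$. Substitution in \eqref{psi} shows that $\psi(u\lambda(u))=1/u$. Therefore
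\[
\frac d{du}\big[\Psi(u\lambda(u))-\lambda(u)\big]=\frac{\lambda(u)+u\lambda'(u)}u-\lambda'(u)=\frac{\lambda(u)}u .
\]
The bracket vanishes at $u=c$, so it equals $I(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $D=c/(2-p)$. For $s\ge D$, Bernoulli's inequality gives $(1-c/s)^{1/(2-p)}\ge1-D/s$. Raise this to the power $q-2=(2-p)(q-1)$ and multiply by $s^{q-2}$. We obtain $(s-c)^{q-1}/s\ge(s-D)^{q-2}$. Integration over $[D,u]$ yields
\[
I(u)\ge(p-1)\Big(\frac{u-D}{p^p\kappa_p}\Big)^{q-1}=\Big(\frac{u-D}{\gamma_p}\Big)^{q-1}.
\]
Take $u=D+\gamma_pt^{p-1}$.
\end{proof}

\begin{rem}
Theorem \ref{rate} implies \eqref{luo} for every $r$, with the smaller constant $K=c+1$. Indeed, $(p^p\kappa_p)^{1-q}\ge1/p\ge1/2$ and $K\ge2$. So for $x=u/K\ge1$,
\[
I(u)\ge\int_K^u\frac{s-K}{2s}\,ds\ge x-1-\log x\ge\frac x2-\log2,
\]
while \eqref{luo} is trivial for $r^p\le Kb$. For $p=2$ we get $I(u)=\frac12(u-c-c\log(u/c))$, the Chernoff exponent of a chi-square law with $c$ degrees of freedom. In Hilbert space with $p=2$, the bounds of \cite{Pin,JS} are better than this by a polynomial factor.
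\end{rem}

We turn to optimality and to the characterization.

\begin{proof}[Proof of Theorem \ref{sharp}]
{\bf Step I: a binomial event.} Since $1<p<2$, the supremum defining $\kappa_p$ is attained at some $s_0\in(0,\infty)$. Put $\mu=\tanh s_0$ and
\[
H(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big].
\]
Stationarity at $s_0$ gives $\mu=p\kappa_ps_0^{p-1}$. Hence $H(\mu)=\mu s_0-\log\cosh s_0=(p-1)\kappa_ps_0^p$, and so $\gamma_p=\mu^p/H(\mu)^{p-1}$.

Let $k=\lfloor n(1-\mu)/2\rfloor$, and let $B_n$ be the event that exactly $k$ of $\eps_1,\dots,\eps_n$ equal $-1$. On $B_n$ we have $\sum_{j\le n}\eps_j\ge\mu n$. The standard entropy bound for binomial coefficients and the smoothness of $H$ near $\mu$ give, for large $n$,
\[
\Pb(B_n)\ge(n+1)^{-1}e^{-nH(1-2k/n)}\ge n^{-2}e^{-nH(\mu)}.
\]
Choose $n=\lfloor(t-3\log t)/H(\mu)\rfloor$. Then $\Pb(B_n)>e^{-t}$ for large $t$. Consequently $Q_X(t)\ge R$ whenever some $1$-admissible martingale has $\|f_n\|\ge R$ on $B_n$. Since $p<2$, we also have
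\begin{equation}\label{asym}
\mu^pn^{p-1}=\gamma_pt^{p-1}-o(1),\qquad \mu n^{1/q}=(\gamma_pt^{p-1})^{1/p}-o(1),\qquad \frac kn\to\frac{1-\mu}2>0.
\end{equation}
Taking $d_j=n^{-1/p}\eps_jx$ for $j\le n$, with $x$ a unit vector, proves the lower bound in i). The upper bound is Theorem \ref{main}.

{\bf Step II: proof of ii).} The first condition implies the second by Lemmas \ref{renorm} and \ref{transfer}(b) and by i). The second implies the third. Suppose now that $Q_X(t)<r<\infty$, and let $g$ be a dyadic sum with $\sum\|x_j\|^p\le1$. Put $\sigma_0=0$, and let $\sigma_i$ be the first $j>\sigma_{i-1}$ with $\|g_j-g_{\sigma_{i-1}}\|>r$, or $\infty$ if there is none. Given the signs up to a finite $\sigma_{i-1}$, the rest of the martingale is $1$-admissible. So $\Pb\{\sigma_i<\infty\}\le e^{-it}$. These times cut $g$ into pieces of norm at most $r+1$, whence $\E\|g\|\le(r+1)/(1-e^{-t})$. Lemma \ref{renorm} gives the first condition.

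{\bf Step III: proof of iii).} Write $|\cdot|_p$ for the usual norm of $\ell_p$, $(e_j)_{j\ge0}$ for its basis, and $x^\pm$ for positive and negative parts. By rounding the corners of the square, choose a norm $\nu$ on $\R^2$ which is $C^2$ off the origin, is invariant under sign changes and interchange of the coordinates, and satisfies $\nu(s,s')=|s|$ for $|s'|\le|s|/2$. Let $X_1$ be $\ell_p$ with the equivalent norm $\|x\|=\nu(|x^+|_p,|x^-|_p)$.

We have $\|x\|^p=F(|x^+|_p^p,|x^-|_p^p)$, where $F(s,s')=\nu(s^{1/p},s'^{1/p})^p$. The function $F$ is linear near each half-axis, so it is $C^2$ on the closed quadrant minus the origin. The derivatives $\pm p(x^\pm)^{p-1}$ of $|x^\pm|_p^p$ are $(p-1)$-H\"older maps from $\ell_p$ to $\ell_q$. Thus the derivative of $\|\cdot\|^p$ is $(p-1)$-H\"older on $\{\frac12\le\|x\|\le\frac32\}$. For $\|x\|=1$ and $\|y\|\le\frac12$ it follows that $\frac12(\|x+y\|^p+\|x-y\|^p)\le1+C\|y\|^p$. Since always $\rho_{X_1}(\tau)\le\tau$, the space $X_1$ is $p$-uniformly smooth.

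The vectors $e_0-e_j/2$, $j\ge1$, have norm one in $X_1$. For $d_j=n^{-1/p}\eps_j(e_0-e_j/2)$ we get, on $B_n$,
\[
\|f_n\|^p\ge|f_n^+|_p^p\ge\mu^pn^{p-1}+2^{-p}k/n .
\]

Let $X_2=\R\oplus\ell_p$ with $\|(a,x)\|=\max(a+|x^+|_p,\,-a+|x^-|_p)$. This expression is even and sublinear, and it lies between $\max(|a|,|x|_p/2)$ and $|a|+|x|_p$. So $X_2$ is isomorphic to $\ell_p$. The vectors $(1,-e_j)$ have norm one. For $d_j=n^{-1/p}\eps_j(1,-e_j)$ we get $\|f_n\|\ge\mu n^{1/q}+(k/n)^{1/p}$ on $B_n$. Both assertions of iii) now follow from \eqref{asym}.
\end{proof}

\section{Further results for martingales with deterministic bounds}

\subsection{A space without a $p$-uniformly smooth renorming}

Fix $1<p<2$ and $0<\alpha\le1/2$. We construct finite-dimensional spaces by induction. At each stage a martingale with adaptive step sizes gains a factor $1+\alpha/2$ in the $p$-th power of its norm. With deterministic bounds, the gains do not accumulate.

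The spaces of the previous stage are placed at the vertices of a tree, and each has its own interval of step sizes in which a gain is possible. The new gain is earned by following the branch dictated by the signs. Deterministic bounds assign each step to at most one of these intervals in advance, and we show that the part of a martingale which uses this assignment cannot earn the new gain. Letting the past determine the next scale is in the spirit of the Maurey--Rosenthal coding \cite{MR}. The new norm is built from the $K$-functionals of real interpolation.

\begin{prop}\label{blocks}
For every integer $m\ge0$ and all $\eta,\delta\in(0,1)$ there are $\delta'\in(0,\delta)$ and a finite-dimensional normed space $E$ with the following properties.
\begin{enumerate}[i)]
\item If $a_j\ge0$ are constants with $\sum a_j^p\le1$, and $g$ is a dyadic sum in $E$ with $\|x_j\|\le a_j$, then
\[
\E\|g\|^p\le\sum_j\big(1+\alpha\mathbf 1_{(\delta',\delta]}(a_j)\big)\E\|x_j\|^p+\eta .
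\]
\item There is a dyadic sum $h$ in $E$ whose coefficients satisfy $\sum_j\|x_j\|^p\le1$ everywhere, and for which $\|h\|^p\ge(1+\alpha/2)^m$ everywhere.
\item Every dyadic sum in $E$ satisfies $\E\|g\|^p\le(1+\alpha)^m\sum_j\E\|x_j\|^p$.
\end{enumerate}
\end{prop}

By scaling, i) implies that every dyadic sum in $E$ satisfies
\begin{equation}\label{homog}
\E\|g\|^p\le(1+\alpha)\sum_j\E\|x_j\|^p+\eta\sum_j\|x_j\|_\infty^p .
\end{equation}

\begin{proof}
For $m=0$ take $E=\R$ and $h=\eps_1$. Properties i) and iii) follow by iterating
\[
\tfrac12(|x+y|^p+|x-y|^p)\le(x^2+y^2)^{p/2}\le|x|^p+|y|^p .
\]
Assume the proposition for $m$, and fix $\eta,\delta$. Put $\theta=\eta/27$ and $L=\lceil1/\theta\rceil$. For an integer $N$ define
\[
t_k=N^{1/q}(\theta\delta)^{L-k}\qquad(0\le k\le L),
\]
and fix $N$ so large that
\begin{equation}\label{N}
12+\big(2+2\log(2N^{p/(2-p)})\big)^{1/2}\le\theta t_0 .
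\end{equation}

{\bf Step I: the space.} We grow a tree of depth $N$ from its root, treating the vertices of depth less than $N$ one at a time, in order of depth. Put $\delta_1=\delta$. At the $i$-th vertex $v$, apply the induction hypothesis with parameters $2^{-i}\theta$ and $\delta_i$. It supplies a space $E_v$, a number $\delta_{i+1}<\delta_i$, and a dyadic sum $h_v$ of some length $n_v$. Set $W_v=(\delta_{i+1},\delta_i]$, and give $v$ one child $(v,\sigma)$ for each $\sigma\in\{-1,1\}^{n_v}$. The resulting tree is finite, and the $W_v$ are disjoint subintervals of $(0,\delta]$.

Let $Y$ be the $\ell_p$-sum of the $E_v$, with coordinate projections $P_v$. Choose norm-one functionals $\varphi_{v,\sigma}\in E_v^*$ with $\varphi_{v,\sigma}(h_v(\sigma))=\|h_v(\sigma)\|_Y$. For a vertex $u$, let $\Phi_u$ be the sum of $\varphi_{v,\sigma}\circ P_v$ over the edges $v\to(v,\sigma)$ on the path from the root to $u$. Define a seminorm by $[x]=\max_u|\Phi_u(x)|$. H\"older's inequality gives $[x]\le N^{1/q}\|x\|_Y$. If $x$ lies in a single $E_v$, then $[x]\le\|x\|_Y$.

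For $0\le k\le L$ define the seminorm
\[
K_k(x)=\min_{z\in Y}\big(\|x-z\|_Y+[z]/t_k\big).
\]
Since $t_k\le N^{1/q}$, we have
\begin{equation}\label{K}
N^{-1/q}[x]\le K_k(x)\le\min\big(\|x\|_Y,\,[x]/t_k\big).
\end{equation}
Let $E$ be the vector space $Y$ with the norm
\begin{equation}\label{norm}
\|x\|^p=\|x\|_Y^p+\frac\alpha L\sum_{k=1}^LK_k(x)^p .
\end{equation}
Then $\|x\|_Y^p\le\|x\|^p\le(1+\alpha)\|x\|_Y^p$. Summing iii) over the $E_v$ gives iii) for $E$, with $m+1$ in place of $m$.

{\bf Step II: proof of ii).} Start at the root. At a vertex $v$, run $h_v$ with the next $n_v$ signs $\sigma$, and move to $(v,\sigma)$. Stop at depth $N$, and pad with zero coefficients to a fixed length. This defines a dyadic sum $h$.

Put $G=(1+\alpha/2)^m$. If the path ends at $u$, then $\Phi_u(h)\ge NG^{1/p}$. By \eqref{K}, $\|h\|_Y^p\ge K_k(h)^p\ge NG$, so $\|h\|^p\ge(1+\alpha)NG$. Each coefficient $x$ of $h$ lies in a single $E_v$, and $t_k\ge12$ by \eqref{N}. So \eqref{K} gives $\|x\|^p\le(1+\alpha/3)\|x\|_Y^p$. The $p$-th powers of the norms of the coefficients thus add up to at most $(1+\alpha/3)N$. Since $(1+\alpha)/(1+\alpha/3)\ge1+\alpha/2$, a multiple of $h$ satisfies ii).

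{\bf Step III: the assigned part of a dyadic sum.} From now on fix $(a_j)$ and $g=\sum\eps_jx_j$ as in i). Put $R_j=P_v$ if $a_j\in W_v$, and $R_j=0$ if $a_j$ lies in no $W_v$. These projections are deterministic. Summing i) over the $E_v$, we see that every dyadic sum in $Y$ with coefficients $\|y_j\|_Y\le a_j$ satisfies
\begin{equation}\label{Y}
\E\Big\|\sum_j\eps_jy_j\Big\|_Y^p\le\sum_j\E\big(\|y_j\|_Y^p+\alpha\|R_jy_j\|_Y^p\big)+\theta .
\end{equation}
Let $\zeta=\sum_j\eps_jR_jx_j$. We claim that
\begin{equation}\label{matched}
\big(\E[\zeta]^2\big)^{1/2}\le\theta t_0 .
\end{equation}

Put $b_v=\sum_{j:\,a_j\in W_v}a_j^p$, so that $\sum_vb_v\le1$. The coefficients of $P_v\zeta$ are bounded by the constants $a_j\mathbf 1_{W_v}(a_j)$, whose squares add up to at most $b_v^{2/p}$. By \eqref{homog} for $E_v$, the quantity $M$ of Lemma \ref{transfer}(a) for these bounds is at most $2b_v^{1/p}$. Apply that lemma with exponent $2$ and integrate the tail. This gives
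\begin{equation}\label{L2}
\big(\E\|P_v\zeta\|_Y^2\big)^{1/2}\le(4+\sqrt2)b_v^{1/p}\le6b_v^{1/p}.
\end{equation}

Call $v$ \emph{light} if $b_v\le N^{-p/(2-p)}$, and \emph{heavy} otherwise. Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ consists of the light coordinates. For light $v$ we have $b_v^{2/p}\le b_v/N$. A path has at most $N$ edges, so the Cauchy--Schwarz inequality and \eqref{L2} give
\[
\E[\zeta']^2\le N\sum_{v\text{ light}}\E\|P_v\zeta\|_Y^2\le36 .
\]
If a vertex $u$ has no heavy strict ancestor, then $\Phi_u(\zeta'')=0$. Otherwise let $v$ be the last one. Then $\Phi_u(\zeta'')=\Phi_v(\zeta'')+\varphi_{v,\sigma}(P_v\zeta)$ for some $\sigma$. Hence
\[
[\zeta'']\le\max_{v\text{ heavy}}|\Phi_v(\zeta'')|+\max_v\|P_v\zeta\|_Y .
\]
By \eqref{L2}, the last maximum has second moment at most $36\sum_vb_v^{2/p}\le36$. Each $\Phi_v(\zeta'')$ is a real dyadic sum with coefficients bounded by $a_j$, and $\sum a_j^2\le1$. There are at most $N^{p/(2-p)}$ heavy vertices. Theorem \ref{HA} and a union bound give
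\[
\E\max_{v\text{ heavy}}|\Phi_v(\zeta'')|^2\le\int_0^\infty\min\big(1,\,2N^{p/(2-p)}e^{-s/2}\big)\,ds=2+2\log(2N^{p/(2-p)}).
\]
These three estimates and \eqref{N} prove \eqref{matched}.

{\bf Step IV: proof of i).} We use the elementary bound
\begin{equation}\label{elem}
(s+s')^p\le s^p+8s'\qquad(0\le s\le3,\ 0\le s'\le1).
\end{equation}
Fix $1\le k\le L$, and decompose $x_j=y_j+z_j$ as follows. If $a_j\le\delta$, put $z_j=R_jx_j$. If $a_j>\delta$, let $z_j$ be a minimizer in the definition of $K_{k-1}(x_j)$, chosen as a function of $x_j$. In both cases $y_j$ and $z_j$ are predictable, $\|y_j\|_Y\le a_j$, and $R_jy_j=0$. Thus \eqref{Y} gives
\[
\E\Big\|\sum_j\eps_jy_j\Big\|_Y^p\le\sum_j\E\|y_j\|_Y^p+\theta\le2 .
\]
For $a_j>\delta$ we have $[z_j]\le t_{k-1}a_j$, and the sum of these $a_j$ is at most $\delta^{1-p}\le1/\delta$. Therefore $[\sum_j\eps_jz_j]\le[\zeta]+\theta t_k$, and
\[
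K_k(g)\le\Big\|\sum_j\eps_jy_j\Big\|_Y+\frac{[\zeta]}{t_k}+\theta .
\]
By \eqref{matched}, the sum of the last two terms has $L^p$-norm at most $2\theta$. Minkowski's inequality and \eqref{elem} now give
\begin{equation}\label{Kk}
\E K_k(g)^p\le\sum_{a_j>\delta}\E K_{k-1}(x_j)^p+\sum_{a_j\le\delta}\E\big(\|x_j\|_Y^p-\|R_jx_j\|_Y^p\big)+17\theta .
\end{equation}

Insert \eqref{Kk}, and \eqref{Y} with $y_j=x_j$, into \eqref{norm}. The terms $\alpha\E\|R_jx_j\|_Y^p$ cancel. The shift from $k$ to $k-1$ costs at most $L^{-1}\sum_j\E K_0(x_j)^p\le\theta$. We obtain
\begin{equation}\label{almost}
\E\|g\|^p\le\sum_{a_j>\delta}\E\|x_j\|^p+(1+\alpha)\sum_{a_j\le\delta}\E\|x_j\|^p+19\theta .
\end{equation}

It remains to remove the very small steps. Comparison with a Euclidean norm gives a constant $C_E$ such that $\|g\|_2\le C_E(\sum\E\|x_j\|^2)^{1/2}$ for all dyadic sums in $E$. Since $p<2$, we can choose $\delta'\in(0,\delta)$ with $C_E(\delta')^{1-p/2}\le\theta$. The part of $g$ formed by the indices with $a_j\le\delta'$ then has $L^p$-norm at most $\theta$. Apply \eqref{almost} to the remaining part, whose $L^p$-norm is at most $3$, and use \eqref{elem}. This gives i) with error $19\theta+8\theta=\eta$.
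\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
For $m\ge1$ put $T_m=2^{m^2}$. Let $E_m$ be given by Proposition \ref{blocks} with $\delta=1/2$ and $\eta_m=\alpha2^{-m}T_m^{-p}$. The $\ell_p$-sum $X$ of the $E_m$ is separable and reflexive. By ii), $M_p(X)=\infty$, so Lemma \ref{renorm} shows that $X$ has no equivalent $p$-uniformly smooth norm. Summing \eqref{homog} over $m$ gives, for all dyadic sums in $X$,
\[
\E\|g\|^p\le(1+2\alpha)\sum_j\|x_j\|_\infty^p .
\]
So Lemma \ref{transfer}(a) applies with $M\le2b^{1/p}$, which is the stated inequality. It implies \eqref{luo} for deterministic bounds as in the proof of Lemma \ref{renorm}.
\end{proof}

The same space allows the norms $\|x_j\|_\infty$ to be replaced by $\|x_j\|_r$ for any $r>p$. Recall from \cite{We1} that $X$ has \emph{Haar type $p$} if $\E\|g\|^p\le C\sum\|x_j\|_p^p$ for all dyadic sums. It has \emph{weak Haar type $p$} if $\|g\|_2\le Cn^{1/p-1/2}(\sum\|x_j\|_2^2)^{1/2}$ for all $n$ and all dyadic sums of length $n$. Wenzel asked there whether, for $1<p<2$, a Banach space can have the second property without the first.

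\begin{cor}
Let $X$ be the space just constructed. For every $r\in(p,\infty)$ there is $C_r$ such that $\E\|g\|^p\le C_r\sum_j\|x_j\|_r^p$ for all dyadic sums in $X$. Moreover, $X$ has weak Haar type $p$ but not Haar type $p$.
\end{cor}
\begin{proof}
Put $a_j=\|x_j\|_r$ and assume $\sum a_j^p=1$. Let $\pi_m$ be the projection onto $E_m$. Split each $x_j$ according to whether $\|x_j\|\le T_ma_j$. The large part has $p$-th moment at most $T_m^{p-r}a_j^p$. Use \eqref{homog} for the small parts and Proposition \ref{blocks} iii) for the large parts. This gives
\[
\E\|\pi_mg\|^p\le2\Big((1+\alpha)\sum_j\E\|\pi_mx_j\|^p+\alpha2^{-m}+(1+\alpha)^mT_m^{p-r}\Big).
\]
Summation over $m$ proves the first assertion. Haar type $p$ fails because $M_p(X)=\infty$.

Let $S=(\sum\|x_j\|^2)^{1/2}$. The case $r=2$ and H\"older's inequality give $\E\|g\|\le B\|S\|_\infty$ for all dyadic sums of length at most $n$, where $B=Cn^{1/p-1/2}\ge1$. We now use Burkholder's good-$\lambda$ argument \cite{Bu1}. Put $\beta=1/(16B)$, fix $\lambda>0$, and let $\sigma$ be the first $j$ with $\|g_j\|>\lambda$. Keep only the terms with $j>\sigma$ and $\sum_{i\le j}\|x_i\|^2\le\beta^2\lambda^2$. Given the signs up to a finite $\sigma$, these terms form a dyadic sum of expected norm at most $B\beta\lambda$. On $\{g^*>2\lambda,\ S\le\beta\lambda\}$ its maximal function exceeds $\lambda/2$. Doob's inequality gives
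\[
\Pb\{g^*>2\lambda,\ S\le\beta\lambda\}\le\tfrac18\Pb\{g^*>\lambda\}.
\]
Integration against $2\lambda\,d\lambda$ yields $\E(g^*)^2\le8\beta^{-2}\E S^2$, which gives weak Haar type $p$.
\end{proof}

\subsection{The case $p=2$}

For completeness, we show that the restriction $p<2$ in Theorem \ref{counter} is necessary. The argument adapts the splitting of large steps into equal small ones which is used for equal-norm type $2$; compare \cite{Ja,We2}.

\begin{prop}\label{two}
Suppose there is $K$ such that $\Pb\{\|f_n-f_0\|\ge r\}\le2\exp\{-r^2/(2Kn)\}$ for all $n$, all $r>0$ and all $X$-valued martingales with $\|d_j\|\le1$. Then $X$ is isomorphic to a $2$-uniformly smooth space.
\end{prop}
\begin{proof}
Integration gives $\E\|f_n\|\le C\sqrt n$ for such martingales. Let $g$ be a dyadic sum of length $n$ with $\sum\|x_j\|^2\le1$, and let $k$ be a positive integer. Shorten each $x_j$ by at most $1/k$, so that $k\|x_j\|$ is an integer. This changes $g$ by at most $n/k$.

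Replace the $j$-th step by a simple random walk with steps $\pm x_j/(k\|x_j\|)$, run until it reaches $\pm x_j$, and use the exit sign as $\eps_j$. The conditional expected duration is $k^2\|x_j\|^2$. If $x_j=0$, make one zero step and draw $\eps_j$ afresh. The new martingale has differences bounded by $1/k$, and its final value has the law of the shortened sum. Its duration $T$ satisfies $\E T\le k^2+n$.

Cut time into blocks of $k^2$ steps. Given the past, each block has expected norm at most $C$, and the blocks after time $T$ vanish. Hence
\[
\E\|g\|\le\frac nk+C\sum_{i\ge0}\Pb\{T>ik^2\}\le\frac nk+C\Big(2+\frac n{k^2}\Big).
\]
Letting $k\to\infty$ gives $M_2(X)\le2C$, and Lemma \ref{renorm} applies.
\end{proof}

\end{document}
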